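# Convergence rates of trajectory-based tropical low-rank approximation and application to N-body systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tropical low-rank method of Akian, Gaubert, Liu and Qi for discrete-time optimal control with affine dynamics and semiconvex rewards. Its lower bounds are known to converge along the optimal trajectory when the value functions are semiconcave and the Bellman maximizations are strongly concave. Under these assumptions, we prove that the convergence is linear. If the backward pass uses each new supporting function immediately, every iteration multiplies the error at the initial state by at most $(1-1/\Gamma)^2$, where $\Gamma$ is an explicit function of the curvature constants. This factor is attained and does not depend on the dimension. It remains valid when only one basis function is kept per time step. With the delayed update of the original algorithm, our rate depends on the dimension, and we show that it must under arbitrary tie-breaking.

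We then study the immediate update for $N$-body systems with $C^1$ data, quadratic kinetic energy and unconstrained velocities. Under the same regularity assumptions, we determine how the worst-case iteration count grows with the horizon, up to a polynomial factor. For costs bounded from below, the method is exact from all initial data if and only if the first Bellman maximization is concave. If these costs are analytic, its trajectories converge to an extremal even when that condition fails.

## I. INTRODUCTION

### A. Motivation and Context

This work concerns the cost of computing the value of a deterministic optimal control problem at a given initial state. Dynamic programming yields the global optimum, but a grid is out of reach for $N$ interacting bodies, whose state lies in $(\mathbb R^d)^N$. Max-plus methods replace the grid by a supremum of basis functions [2], [3], whose number is controlled by pruning [4] or sampling [5], [6].

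Akian, Gaubert, Liu and Qi [1] generate these functions along a sequence of greedy trajectories. Each basis function is an isotropic concave quadratic. It is therefore additively separable, that is, of tropical tensor rank one. Their main result [1, Theorems 4.1 and 4.2] assumes that the value functions are semiconcave and that the Bellman maximizations are strongly concave. It states that the trajectories converge to the optimal one and that the lower bounds become exact along it. It provides no rate, and hence no bound on the rank needed for a given accuracy.

Rates are known for the related dual dynamic programming method [7], which bounds the value from the opposite side. The general estimates are exponential in the dimension [8]–[10]. For convex problems with $K$ stages, Barros, Guigues, Liang and Monteiro [11] recently obtained a dimension-free estimate, valid with two cuts per stage. It is polynomial in the inverse accuracy, with a degree exponential in $K$.

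The method is also close in spirit to differential dynamic programming [12] and to Krotov's monotone schemes [13]. Roulet et al. [14] prove global rates for iterative linear quadratic methods, assuming strongly convex state costs and surjective linearized dynamics. The idea that a condition on one-step Bellman problems can give a global rate appears in the work of Bhandari and Russo [15] on policy gradient methods. These results do not cover the iteration of [1].

### B. Contribution

The backward pass printed in [1] uses, at time $k$, the approximation at time $k+1$ from the previous iteration. We call this the *delayed* variant. The *cumulative* variant uses the approximation just updated, as in [6], [7]. The *rank-one* variant does the same and discards all older basis functions.

Under the semiconcavity and strong concavity assumptions of [1] (see Remark 3.1 on their domain), we obtain the following.

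- For the cumulative and rank-one variants, we find the exact worst-case contraction factor (Theorem 3.1 and Proposition 3.1). Accuracy $\varepsilon$ is reached in $O(\Gamma\log(1/\varepsilon))$ iterations, and rank one suffices. The constant $\Gamma$ does not involve the dimension, and it stays bounded under the usual refinement of the time step.
- The delayed variant also converges linearly (Theorem 3.2). With unfavorable tie-breaking, it can stall for a number of iterations exponential in the dimension (Proposition 3.2).
- All three variants yield a computable upper bound on the value, and hence a stopping test.

For $N$-body systems with $C^1$ data and unconstrained velocities, we go further with the cumulative and rank-one variants, under a natural tie-breaking rule.

- For $\lambda$-semiconcave value functions and a small time step, the worst-case iteration count grows like $e^{2\lambda T}$, up to a polynomial in the horizon $T$ (Theorem 4.1 and Proposition 4.1).
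- For costs bounded from below, the sufficient condition of [1] is replaced by a necessary and sufficient one (Theorem 4.2).
- If these costs are analytic, the trajectories always converge to an extremal (Theorem 4.3). This covers the Coulomb model of [1], which we show violates the concavity assumption.

Section II describes the problem and the algorithm. Section III establishes the general rates. Section IV treats $N$-body systems, and Section V applies the results to two interaction models.

## II. PRELIMINARIES

### A. The discrete control problem

Norms are Euclidean. A function $f$ is *$c$-semiconvex* if $f+\frac c2|\cdot|^2$ is convex, and *$c$-semiconcave* if $-f$ is $c$-semiconvex. Let $T=Kh$. The value functions are given by $v_K=\phi$ and $v_k=T_hv_{k+1}$, where
$$
(T_h\psi)(x)=\sup_{u\in U}\{h\ell(x,u)+\psi(F(x,u))\}.
$$
A maximizer is called *greedy* for $\psi$ at $x$. The operator $T_h$ is monotone and commutes with the pointwise maximum $\vee$.

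**Assumption 2.1.** The set $U$ is nonempty, closed and convex, and $F(x,u)=Ax+Bu+b$. The reward $\ell$ is continuous. Each $h\ell(\cdot,u)$ is $\gamma_h$-semiconvex and $\phi$ is $c_K$-semiconvex on $\mathbb R^n$, with $\gamma_h,c_K\ge0$. The functions $v_k$ are finite.

This assumption is in force throughout. We also fix a set $X\subset\mathbb R^n$, possibly $\mathbb R^n$ itself, which contains the initial state $x_0$ and satisfies $F(X\times U)\subset X$.

Put $c_k=\gamma_h+\|A\|^2c_{k+1}$. Suprema preserve semiconvexity, so $v_k$ is $c_k$-semiconvex [1, Proposition 4.1]. At time $k$, a *support* of a $c_k$-semiconvex function $f$ at a point $y$ is a function
$$
w(x)=f(y)+p\cdot(x-y)-\tfrac{c_k}2|x-y|^2
$$
such that $w\le f$ on $\mathbb R^n$. Supports exist because finite convex functions have subgradients.

A trajectory $x=(x_k)$ starts at $x_0$ and comes with its controls $(u_k)$. Its reward is $J(x)=\sum_{k<K}h\ell(x_k,u_k)+\phi(x_K)$. Set $Q_k(x,u)=h\ell(x,u)+v_{k+1}(F(x,u))$. By telescoping,
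$$
v_0(x_0)-J(x)=\sum_{k<K}l_k,\qquad l_k:=v_k(x_k)-Q_k(x_k,u_k)\ge0. \tag{1}
$$

A *subsolution* is a family $(\psi_k)_{0\le k\le K}$ of real-valued functions such that $\psi_k$ is $c_k$-semiconvex, $\psi_k\le v_k$ on $\mathbb R^n$, and $\psi_k\le T_h\psi_{k+1}$ on $X$ for $k<K$.

### B. The iterative procedure

**Algorithm 1 (cumulative variant).** Take a trajectory $x^{(0)}$, and let $\hat v^0$ be a subsolution or identically $-\infty$. For $m=1,2,\dots$:

1. Let $w_K^m$ be a support of $\phi$ at $x_K^{(m-1)}$, and set $\hat v_K^m=\hat v_K^{m-1}\vee w_K^m$.
2. For $k=K-1,\dots,0$:
   - choose $\tilde u_k$ greedy for $\hat v_{k+1}^m$ at $x_k^{(m-1)}$;
   - choose a support $w$ of $\hat v_{k+1}^m$ at $F(x_k^{(m-1)},\tilde u_k)$, for instance an active basis function;
   - let $w_k^m$ be a support of $h\ell(\cdot,\tilde u_k)+w(F(\cdot,\tilde u_k))$ at $x_k^{(m-1)}$, and set $\hat v_k^m=\hat v_k^{m-1}\vee w_k^m$.
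3. Build $x^{(m)}$ from $x_0$, using at time $k$ a control greedy for $\hat v_{k+1}^m$.

The *rank-one* variant sets $\hat v_k^m=w_k^m$ in steps 1 and 2. The *delayed* variant starts from a subsolution and uses $\hat v_{k+1}^{m-1}$ in place of $\hat v_{k+1}^m$ in step 2. With $\hat v_K^0=\phi$, it is Algorithm 1 of [1].

In the cumulative and rank-one variants, step 2 gives
$$
w_k^m\le T_h\hat v_{k+1}^m,\quad\text{with equality at }x_k^{(m-1)}. \tag{2}
$$
In the delayed variant, (2) holds with $\hat v_{k+1}^{m-1}$. By induction, $\hat v^m$ is a subsolution for $m\ge1$ in all three cases. Summing the subsolution inequalities along the greedy trajectory gives $\hat v_0^m(x_0)\le J(x^{(m)})$. The errors
$$
E_m=v_0(x_0)-\hat v_0^m(x_0),\qquad \Delta_m=v_0(x_0)-J(x^{(m)})
$$
therefore satisfy $0\le\Delta_m\le E_m$ for $m\ge1$.

**Lemma 2.1.** *In the cumulative variant with $\hat v^0=-\infty$, at the point $x_k^{(m-1)}$ we have $w_k^m=\hat v_k^m$ and, if $k<K$, $T_hw_{k+1}^m=T_h\hat v_{k+1}^m$.*

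*Proof.* The first equality follows from (2), or from step 1 when $k=K$, because $\hat v^m$ is a subsolution. The second is trivial for $m=1$. For $m\ge2$, the trajectory $x=x^{(m-1)}$ is greedy for $\hat v^{m-1}$. The first equality at time $k+1$ then gives
$$
T_hw_{k+1}^m(x_k)\ge h\ell(x_k,u_k)+\hat v_{k+1}^{m-1}(x_{k+1})=T_h\hat v_{k+1}^{m-1}(x_k).
$$
Since $T_h$ commutes with $\vee$, the claim follows. ∎

A *standard run* is a run of the rank-one variant, or a run of the cumulative variant with $\hat v^0=-\infty$ in which ties between basis functions are resolved in favor of the most recent one. By Lemma 2.1, the backward pass and the first forward step of iteration $m$ then use only the functions $w_k^m$.

## III. LINEAR CONVERGENCE OF THE TRAJECTORY-BASED APPROXIMATION

### A. The exact worst-case rate

We attach constants to the regularity assumptions of [1, Theorem 4.2].

**Assumption 3.1.** For $1\le k\le K$, the function $v_k$ is $\lambda_k$-semiconcave on $\mathbb R^n$. For $k<K$ and $x\in X$, the function $Q_k(x,\cdot)$ is $\mu_k$-strongly concave on $U$, with $\mu_k>0$.

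We do not assume that $J$ is concave. Strong concavity ensures that all greedy controls in Algorithm 1 exist. By (1), it also gives a unique optimal trajectory $x^*$, with controls $u^*$. Define
$$
M_k=\lambda_k+c_k,\qquad \kappa_k=\frac{\|B\|^2M_{k+1}}{\mu_k},\qquad \Gamma=\prod_{k<K}(1+\kappa_k),\qquad \theta=1-\frac1\Gamma .
$$
Let $M>0$ be an upper bound for the $M_k$, and let $S=\max_k\sum_{j<k}\|A^{k-1-j}B\|^2/\mu_j$.

**Theorem 3.1.** *Under Assumption 3.1, the following hold for all $m\ge1$, whatever choices are made in the algorithm.*

*(i) In the cumulative and rank-one variants, $E_m\le\theta\Delta_{m-1}$.*

*(ii) In all three variants, $\Delta_m\le\theta E_m$. Equivalently,*
$$
v_0(x_0)\le\hat v_0^m(x_0)+\Gamma\big(J(x^{(m)})-\hat v_0^m(x_0)\big).
$$

*(iii) In all three variants, for every $k$,*
$$
|x_k^{(m)}-x_k^*|^2\le8S\Gamma^4\Delta_m,\qquad 0\le v_k(x_k^*)-\hat v_k^m(x_k^*)\le\big(1+2\Gamma^2\sqrt{SM}\big)^2E_m .
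$$

*In particular, the cumulative and rank-one variants satisfy*
$$
E_{m+1}\le\theta^2E_m,\qquad E_m\le\theta^{2m-1}\Delta_0,\qquad \Delta_m\le\theta^{2m}\Delta_0 .
$$

For these two variants, $E_m\le\varepsilon$ as soon as $2m\ge1+\Gamma\log(\Delta_0/\varepsilon)$. For an Euler scheme with $\|B\|\le\beta h$ and $\mu_k\ge\bar\mu h$, we have $\Gamma\le\exp(\beta^2MT/\bar\mu)$, which does not involve the number of time steps.

The proof uses two lemmas. The first is a standard quantitative form of the contact argument used in [1].

**Lemma 3.1.** *If $D\ge0$ is $c$-semiconcave on $\mathbb R^n$, then $\sqrt D$ is $\sqrt{c/2}$-Lipschitz.*

*Proof.* At each $y$ there is a vector $g$ such that
$$
0\le D(y+z)\le D(y)+g\cdot z+\tfrac c2|z|^2\quad\text{for all }z.
$$
Hence $|g|^2\le2cD(y)$, and so $D(y+z)\le(\sqrt{D(y)}+\sqrt{c/2}\,|z|)^2$. ∎

**Lemma 3.2.** *Let $\psi\le v_{k+1}$ be $c_{k+1}$-semiconvex. Let $x\in X$ and $u\in U$, and let $\pi$ maximize $Q_k(x,\cdot)$. Set*
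$$
l=v_k(x)-Q_k(x,u),\qquad e=(v_{k+1}-\psi)(F(x,u)),\qquad s=\tfrac{\mu_k}2|u-\pi|^2 .
$$
*Then, for all $t\in[0,1]$,*
$$
v_k(x)-T_h\psi(x)\le(1-t)l-t(1-t)s+\big(\sqrt e+t\sqrt{\kappa_ks}\big)^2. \tag{3}
$$
*If $u$ is greedy for $\psi$ at $x$, then*
$$
v_k(x)-T_h\psi(x)=l+e\quad\text{and}\quad l\le\kappa_ke. \tag{4}
$$

*Proof.* The function $D=v_{k+1}-\psi$ is nonnegative and $M_{k+1}$-semiconcave. With $u_t=(1-t)u+t\pi$, we have
$$
T_h\psi(x)\ge Q_k(x,u_t)-D(F(x,u_t)).
$$
Strong concavity gives $Q_k(x,u_t)\ge v_k(x)-(1-t)l+t(1-t)s$. Lemma 3.1 gives $\sqrt{D(F(x,u_t))}\le\sqrt e+t\sqrt{\kappa_ks}$. This proves (3).

If $u$ is greedy, the left side of (3) equals $l+e$ by definition. Subtract $l+e$, divide by $t$ and let $t\to0$. We get $l\le2\sqrt{\kappa_kes}-s\le\kappa_ke$. ∎

*Proof of Theorem 3.1.* Let $\theta_k=1-\prod_{j=k}^{K-1}(1+\kappa_j)^{-1}$. Then $\theta_K=0$, $\theta_0=\theta$, and
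$$
\theta_k=\theta_{k+1}+\kappa_k(1-\theta_k). \tag{5}
$$
For a given trajectory, write $\Sigma_k=\sum_{j=k}^{K-1}l_j$, with $l_j$ as in (1).

(i) Take $x=x^{(m-1)}$ and $e_k=(v_k-\hat v_k^m)(x_k)$. We show by backward induction that $e_k\le\theta_k\Sigma_k$. Step 1 gives $e_K=0$.

By (2), $e_k\le v_k(x_k)-T_h\hat v_{k+1}^m(x_k)$. Apply (3) at $(x_k,u_k)$ with $t=1-\theta_k$. The induction hypothesis, the Cauchy–Schwarz inequality and (5) give
$$
\big(\sqrt{e_{k+1}}+t\sqrt{\kappa_ks}\big)^2\le(\theta_{k+1}+t\kappa_k)(\Sigma_{k+1}+ts)=\theta_k(\Sigma_{k+1}+ts).
$$
Therefore
$$
e_k\le\theta_kl_k-t\theta_ks+\theta_k(\Sigma_{k+1}+ts)=\theta_k\Sigma_k .
$$
At $k=0$ this is (i).

(ii) Now take $x=x^{(m)}$ and $e_k=(v_k-\hat v_k^m)(x_k)$. The subsolution property and (4) give
$$
e_k\ge l_k+e_{k+1},\qquad l_k\le\kappa_ke_{k+1}. \tag{6}
$$
We show that $\Sigma_k\le\theta_ke_k$, which is trivial for $k=K$. If it holds at $k+1$, then (5) and (6) give
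$$
\theta_ke_k-\Sigma_k\ge\theta_k(l_k+e_{k+1})-l_k-\theta_{k+1}e_{k+1}=(1-\theta_k)(\kappa_ke_{k+1}-l_k)\ge0 .
$$
At $k=0$ this is (ii).

(iii) Keep $x=x^{(m)}$. Let $w_K^*$ be a support of $\phi$ at $x_K^*$. For $k<K$, let $w_k^*$ be a support of $h\ell(\cdot,u_k^*)+w_{k+1}^*(F(\cdot,u_k^*))$ at $x_k^*$. Then $D_k=v_k-w_k^*$ is nonnegative and $D_0(x_0)=0$. Set
$$
Z_k=D_k(x_k),\qquad Z_k'=D_{k+1}(F(x_k,u_k^*)),
$$
$$
l_k^*=v_k(x_k)-Q_k(x_k,u_k^*),\qquad s_k=\tfrac{\mu_k}8|u_k-u_k^*|^2 .
$$
The support inequality gives $Z_k\ge l_k^*+Z_k'$. Strong concavity at the midpoint of $u_k$ and $u_k^*$ gives $l_k+l_k^*\ge2s_k$. By Lemma 3.1 and Cauchy–Schwarz,
$$
Z_{k+1}\le\big(\sqrt{Z_k'}+\sqrt{4\kappa_ks_k}\big)^2\le(1+4\kappa_k)(Z_k'+s_k)\le(1+4\kappa_k)(Z_k+l_k-s_k).
$$
Iterating from $Z_0=0$, we obtain
$$
0\le Z_K\le\sum_{k<K}\Pi_k(l_k-s_k),\qquad \Pi_k=\prod_{j=k}^{K-1}(1+4\kappa_j)\in[1,\Gamma^4].
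$$
Hence $\sum_k\mu_k|u_k-u_k^*|^2\le8\Gamma^4\Delta_m$. Since $x_k-x_k^*=\sum_{j<k}A^{k-1-j}B(u_j-u_j^*)$, Cauchy–Schwarz gives the first estimate.

The second estimate is trivial for $k=0$. For $k\ge1$, (6) gives $e_k\le E_m$. Apply Lemma 3.1 to $v_k-\hat v_k^m$ between $x_k$ and $x_k^*$, and use the first estimate together with $\Delta_m\le E_m$. ∎

The factor $\theta$ cannot be improved, even with compact $X$ and $U$.

**Proposition 3.1.** *For every $K\ge1$ and $\kappa>0$, there are a one-dimensional problem with $\kappa_k=\kappa$ for all $k$ and an initial trajectory such that standard runs satisfy $E_m=\theta\Delta_{m-1}>0$ and $\Delta_m=\theta E_m$ for all $m\ge1$.*

*Proof.* Let $a=(1+\kappa)^{-1/2}$ and $\lambda=1-a^2$. Take $U=[-1,1]$, $X=U/(1-a)$, $x_0=0$, and
$$
F(x,u)=ax+u,\qquad h\ell(x,u)=-u^2/2,\qquad \phi(x)=\lambda x^2/2,\qquad c_k=0 .
$$
We have
$$
h\ell(x,u)+\phi(F(x,u))-\phi(x)=-\tfrac12(au-\lambda x)^2 .
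$$
Partial maximization preserves joint concavity, so each $v_k-\phi$ is concave. The identity also gives $v_0(0)=0$. Assumption 3.1 thus holds with $\lambda_k=\lambda$ and $\mu_k=a^2$, so that $\kappa_k=\kappa$ and $\theta=1-a^{2K}$.

For $0<y\le1$, replace $\phi$ by its support $\lambda yx-\lambda y^2/2$ at $y$. The unique optimal trajectory $\xi(y)$ of the resulting problem has controls $u_k=\lambda a^{K-1-k}y$. It ends at $\theta y$, and $\sum_ku_k^2=\lambda\theta y^2$. The value of that problem is therefore $-\frac\lambda2(1-\theta)y^2$, whereas $J(\xi(y))=-\frac\lambda2\theta(1-\theta)y^2$.

Here $T_h$ preserves affine functions, so $w_k^m=T_hw_{k+1}^m$ and $\hat v_k^m=T_h\hat v_{k+1}^m$. Thus $x^{(m)}$ is optimal for the terminal reward $\hat v_K^m$. It equals $\xi(y)$, where $y$ is the smallest of the retained terminal support points. Starting from $x^{(0)}=\xi(1)$, we obtain $x^{(m)}=\xi(\theta^m)$ and
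$$
E_m=\tfrac\lambda2(1-\theta)\theta^{2m},\qquad \Delta_m=\tfrac\lambda2(1-\theta)\theta^{2m+1}.\qquad∎
$$

### B. The delayed update

The next result applies to the algorithm exactly as printed in [1]. Its proof uses a covering argument of the type found in [8], [9]. We apply it to a ball that shrinks with the error, which is what makes the rate linear.

**Theorem 3.2.** *Under Assumption 3.1, the delayed variant satisfies $E_{m+m_*}\le E_m/2$ for all $m\ge1$, where*
$$
m_*=1+K\mathcal N,\qquad \mathcal N=\Big\lfloor\big(1+12K\sqrt{SM\Gamma^5}\big)^n\Big\rfloor .
$$
*By Theorem 3.1(iii), the trajectories and the lower bounds along $x^*$ also converge linearly.*

*Proof.* Fix $m_0\ge1$ with $E=E_{m_0}>0$. The errors $E_m$ are nonincreasing. So for $m\ge m_0$, the point $x_k^{(m)}$ lies in the ball of center $x_k^*$ and radius $R=\sqrt{8S\Gamma^4E}$. Let $\eta=K^{-1}\sqrt{E/(\Gamma M)}$. Partition each ball into at most $(1+4R/\eta)^n$, hence at most $\mathcal N$, cells of diameter at most $\eta$.

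The functions $\sigma_k^m=(v_k-\hat v_k^m)^{1/2}$ are nonincreasing in $m$. They are $\sqrt{M/2}$-Lipschitz for $k\ge1$. Step 1, the delayed form of (2), and (4) give
$$
\sigma_K^{m+1}(x_K^{(m)})=0,\qquad \sigma_k^{m+1}(x_k^{(m)})\le\sqrt{1+\kappa_k}\;\sigma_{k+1}^m(x_{k+1}^{(m)}). \tag{7}
$$

Let $I_{K+1}=\{m:m\ge m_0\}$. For $k=K,\dots,1$, form $I_k$ from $I_{k+1}$ by deleting, for each cell at time $k$, the first index $m\in I_{k+1}$ such that $x_k^{(m)}$ lies in that cell. For every $m\in I_k$ there is then an $m'<m$ in $I_{k+1}$ with $|x_k^{(m)}-x_k^{(m')}|\le\eta$.

Put $\beta_k=\sup_{m\in I_k}\sigma_k^m(x_k^{(m)})$. Applying (7) at $m'$ yields
$$
\beta_K\le\eta\sqrt{M/2},\qquad \beta_k\le\eta\sqrt{M/2}+\sqrt{1+\kappa_k}\,\beta_{k+1}.
$$
At most $K\mathcal N$ indices have been deleted, so $I_1$ contains some $m\le m_0+K\mathcal N$. For this index, (7) at $k=0$ gives
$$
\sqrt{E_{m+1}}\le\sqrt{1+\kappa_0}\,\beta_1\le K\eta\sqrt{\Gamma M/2}=\sqrt{E/2}.\qquad∎
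$$

**Proposition 3.2.** *In every dimension $n$, there are a problem with $K=3$ and $\Gamma=8$, additively separable initial bounds, and a run of the delayed variant such that $E_m=3/2$ for all $m\le e^{n/32}$.*

*Proof.* Take $X=U=\mathbb R^n$, $x_0=0$, $F=x+u$, $h\ell=-|u|^2/2$, $\phi=0$ and $c_k=1$. Then $v_k=0$ and $\kappa_k=1$. Let $\mathcal C=\{\pm n^{-1/2}\}^n$, and set $\hat v_3^0=0$ and
$$
\hat v_k^0(x)=\max_{s\in\mathcal C}\frac{-|x-3s|^2}{2(3-k)},\qquad k=0,1,2 .
$$
These functions are separable and form a subsolution, with $\hat v_k^0=T_h\hat v_{k+1}^0$ for $k=0,1$.

Let $s_0,\dots,s_{r-1}$ be a maximal family in $\mathcal C$ with pairwise inner products below $1/4$. By Hoeffding's inequality, at most a fraction $e^{-n/32}$ of $\mathcal C$ has inner product at least $1/4$ with a given element. Hence $r\ge e^{n/32}$.

We construct a run with $x^{(m)}=(0,s_m,2s_m,2s_m)$ for $m<r$ and, for $m\le r$,
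$$
\hat v_k^m=\hat v_k^0\quad(k\ne2),\qquad \hat v_2^m=\hat v_2^0\vee\max_{j<m}\big(-\tfrac12|\cdot-2s_j|^2\big).
$$
Suppose that $\hat v^m$ has this form, with $m<r$. At time $0$, every element of $\mathcal C$ is greedy, and we select $s_m$. At time $1$, the function $\hat v_2^0$ gives the value $-1$, attained at $x_2=2s_m$. The added functions give $-\frac14|s_m-2s_j|^2<-1$. So $x^{(m)}$ is as claimed.

The next backward pass adds $-\frac12|\cdot-2s_m|^2$ at time $2$. At times $k=0,1$ it adds minorants of $T_h\hat v_{k+1}^0=\hat v_k^0$, which change nothing. This completes the induction, and $E_m=-\hat v_0^0(0)=3/2$. ∎

On the same problem, the other two variants satisfy $E_m\le(7/8)^{2m-1}$.

**Remark 3.1.** Suppose that $X$ is compact and convex, as in [1]. Then semiconcavity on a $\rho$-neighborhood of $X$ suffices. Indeed, the proof of Lemma 3.1 still works for $y,y+z\in X$ when $D(y)<c\rho^2/2$. We only apply it at points $y\in X$ where $D(y)$ is bounded independently of $m$. So Theorems 3.1 and 3.2 hold after enlarging the $M_k$.

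Semiconcavity on $X$ alone does not suffice, even for convergence to the value. Take $K=2$, $X=U=[0,1]$, $F=u$, $h\ell=|x|-u^2/2$ and $\phi=0$. The zero trajectory with zero supports is stationary, although $v_0(0)=1/2$.

## IV. TROPICAL APPROXIMATION IN THE OPTIMAL CONTROL OF N-BODY SYSTEMS

### A. The iteration as a gradient step

In this section $X=U=(\mathbb R^d)^N$ and
$$
F(x,u)=x+hu,\qquad \ell(x,u)=-P(x)-\tfrac12|u|^2,
$$
where $P$ is the total potential. General mass matrices reduce to this case by a blockwise change of variables, which preserves separability. We assume that $P$ and $\phi$ are $C^1$ and that $P$ is $\gamma$-semiconcave, with $\gamma\ge0$. Thus $c_k=c_K+\gamma(T-kh)$. **All runs in this section are standard.**

We view $J$ as a function of $(x_1,\dots,x_K)$. Its partial gradients are
$$
\partial_kJ=u_k-u_{k-1}-h\nabla P(x_k)\quad(k<K),\qquad \partial_KJ=\nabla\phi(x_K)-u_{K-1}. \tag{8}
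$$
An *extremal* is a trajectory with $\nabla J=0$.

If $\pi$ maximizes $Q_k(x,\cdot)$ and $v_k$ is differentiable at $x$, then
$$
\nabla v_k(x)=\pi-h\nabla P(x). \tag{9}
$$
Indeed, with $y=x+h\pi$, the function $-hP-|y-\cdot|^2/(2h)+v_{k+1}(y)$ touches $v_k$ from below at $x$.

Put $a_k=1+hc_k$. Define a positive definite matrix $H$ by
$$
y^\top Hz=\sum_{k=1}^K\frac{(a_ky_k-y_{k-1})\cdot(a_kz_k-z_{k-1})}{ha_k},\qquad y_0=z_0=0 .
$$

**Lemma 4.1.** *Let $x=x^{(m-1)}$, and let $d_k=\tilde u_{k-1}-u_{k-1}$ for $1\le k\le K$, where $\tilde u$ is computed at iteration $m$. Then*
$$
\hat v_0^m(x_0)-J(x)=\frac h2\sum_{k=1}^Ka_k|d_k|^2=\frac12\nabla J(x)^\top H^{-1}\nabla J(x), \tag{10}
$$
*and $x_1^{(m)}=x_1+hd_1$. In the rank-one variant, $x^{(m)}=x+H^{-1}\nabla J(x)$.*

*Proof.* Write $w_k=w_k^m$ and $p_k=\nabla w_k(x_k)$. The greedy control satisfies
$$
\tilde u_{k-1}=\nabla w_k(x_k+hd_k)=p_k-hc_kd_k,
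$$
so $a_kd_k=p_k-u_{k-1}$. Moreover, $p_K=\nabla\phi(x_K)$, and $p_k=\tilde u_k-h\nabla P(x_k)$ for $k<K$.

Let $x+z$ be the trajectory that is greedy for $(w_k)$. Its control at time $k-1$ is $p_k-c_kz_k$. With $d_{K+1}=0$ and $z_0=0$, these relations become
$$
a_kd_k-d_{k+1}=\partial_kJ(x),\qquad a_kz_k-z_{k-1}=ha_kd_k. \tag{11}
$$
Summation by parts gives $Hz=\nabla J(x)$, and the definition of $H$ gives $z^\top Hz=h\sum_ka_k|d_k|^2$.

The quadratic maximized by $\tilde u_{k-1}$ has Hessian $-ha_kI$. Hence
$$
w_{k-1}(x_{k-1})=h\ell(x_{k-1},u_{k-1})+w_k(x_k)+\tfrac h2a_k|d_k|^2 .
$$
Summing over $k$ and using Lemma 2.1 gives (10). The first forward step uses $w_1$, so $x_1^{(m)}-x_1=z_1=hd_1$. ∎

### B. Dependence on the horizon

Suppose that all the $v_k$ are $\lambda$-semiconcave, with $0\le h\lambda<1$. Assumption 3.1 then holds with $\mu_k=h(1-h\lambda)$. As $h\to0$, the resulting $\Gamma$ tends to $\exp((\lambda+c_K)T+\gamma T^2/2)$. The mechanical structure allows us to remove $c_K$ and $\gamma$ from the exponent. Set
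$$
q=\frac1{1-h\lambda},\qquad \tau=h\sum_{j=1}^Kq^j,\qquad \Lambda=(1+hc_0)\big(1+(\lambda+c_0)\tau\big)^2 .
$$

**Theorem 4.1.** *If $v_1,\dots,v_K$ are $\lambda$-semiconcave with $0\le h\lambda<1$, then standard runs satisfy*
$$
\Delta_m\le E_m\le(1-1/\Lambda)^m\Delta_0,\qquad m\ge1 .
$$

For fixed $\lambda,\gamma,c_K$, with $h\le1$ and $h\lambda\le\frac12$, this gives $\Lambda=O(T^4)$ when $\lambda=0$, and $\Lambda=O(T^2q^{2K})$ when $\lambda>0$. Note that $q^{2K}\to e^{2\lambda T}$ as $h\to0$.

*Proof.* Keep the notation of Lemma 4.1, and let $L=\lambda+c_0$. For $k\ge1$, the function $D_k=v_k-w_k$ is convex and $L$-semiconcave. It is therefore differentiable, with an $L$-Lipschitz gradient.

Let $\pi_k$ maximize $Q_k(x_k,\cdot)$. Set $\delta_k=\pi_{k-1}-\tilde u_{k-1}$ for $1\le k\le K$, and $\delta_{K+1}=0$. By (9) and the formulas for $p_k$, we have $\nabla D_k(x_k)=\delta_{k+1}$.

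The function $\chi=Q_{k-1}(x_{k-1},\cdot)/h$ is $q^{-1}$-strongly concave. Its gradient vanishes at $\pi_{k-1}$ and equals $\nabla D_k(x_k+hd_k)$ at $\tilde u_{k-1}$. Hence
$$
|\delta_k|\le q\big(|\delta_{k+1}|+hL|d_k|\big),\qquad\text{so that}\qquad |\delta_k|\le hL\sum_{j\ge k}q^{j-k+1}|d_j| .
$$
Young's convolution inequality gives $\sum_k|\delta_k|^2\le L^2\tau^2\sum_k|d_k|^2$.

Since $\chi$ is also $a_k$-semiconvex, $l_{k-1}\le\frac h2a_k|d_k+\delta_k|^2$. By (1) and (10),
$$
\Delta_{m-1}\le\frac h2(1+hc_0)(1+L\tau)^2\sum_k|d_k|^2\le\Lambda(\Delta_{m-1}-E_m).
$$
Together with $\Delta_m\le E_m$, this proves the theorem. ∎

The factor $q^{2K}$ cannot be avoided.

**Proposition 4.1.** *Let $0<h\lambda<1$, $n=1$, $x_0=0$, $\gamma=q\lambda^2$, $P(x)=\gamma x^2/2$ and $\phi(x)=\lambda x^2/2$. Then $v_k=\phi$ for all $k$. For any $c_K\ge0$, there is an initial trajectory for which standard runs satisfy $\Delta_m=\vartheta^{2m}\Delta_0>0$, with $0<\vartheta<1$ and*
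$$
\frac1{1-\vartheta}\ge1+\frac{q^{2K}-1}{q+1}.
$$

*Proof.* The identity
$$
\frac\lambda2|y|^2-\frac{|y-x|^2}{2h}=\frac{q\lambda}2|x|^2-\frac{|y-qx|^2}{2hq} \tag{12}
$$
gives $T_h\phi=\phi$. It also gives $J(z)=-\frac12z^\top Cz$, where $z^\top Cz=\sum_{k<K}(z_{k+1}-qz_k)^2/(hq)$.

Expanding the squares shows that $H-C=\operatorname{diag}(\nu)$, with
$$
\nu_k=c_{k+1}(1-1/a_{k+1})\ge0\quad(k<K),\qquad \nu_K=c_K+\lambda .
$$
By Lemma 4.1, the rank-one iteration is $x\mapsto H^{-1}\operatorname{diag}(\nu)x$. This matrix has its eigenvalues in $[0,1)$. Its entries are nonnegative, because the recursions (11) that compute $H^{-1}$ preserve nonnegativity. By the Perron–Frobenius theorem, its largest eigenvalue $\vartheta$ has a nonnegative eigenvector, which we take as $x^{(0)}$. Then $x^{(m)}=\vartheta^mx^{(0)}$.

We have $(1-\vartheta)^{-1}=\max_{z\ne0}z^\top Hz/z^\top Cz$. For $z_k=q^k-q^{-k}$,
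$$
z^\top Cz=\lambda(q+1)(1-q^{-2K}),\qquad z^\top(H-C)z\ge\lambda q^{2K}(1-q^{-2K})^2 .
$$
This gives the stated bound.

It remains to check that the cumulative variant produces the same trajectories. Suppose that it does so up to iteration $m-1$, and write $w_k^j(x)=-c_kx^2/2+s_k^jx+\text{const}$. The backward pass gives
$$
s_K^j=\nu_Kx_K^{(j-1)},\qquad s_k^j=s_{k+1}^j/a_{k+1}+\nu_kx_k^{(j-1)} .
$$
Thus $s_k^m\le s_k^j$ for $j<m$. The function $T_hw_{k+1}^m-T_hw_{k+1}^j$ is affine, with slope $(s_{k+1}^m-s_{k+1}^j)/a_{k+1}\le0$. By Lemma 2.1 it is nonnegative at $x_k^{(m-1)}$, and hence at $\vartheta x_k^{(m-1)}$. The forward pass therefore selects $w_{k+1}^m$ at every step. ∎

### C. A necessary and sufficient condition for exactness

We now drop Assumption 3.1. We assume instead that $P$ is bounded from below and $\phi$ from above. Then the $v_k$ are bounded from above, and $J$ has compact superlevel sets.

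Let $g_m^2=\nabla J(x^{(m)})^\top H^{-1}\nabla J(x^{(m)})$. By (10),
$$
J(x^{(m+1)})\ge\hat v_0^{m+1}(x_0)=J(x^{(m)})+\tfrac12g_m^2. \tag{13}
$$
So the trajectories are bounded, $g_m\to0$, and every limit point is an extremal.

The link between smoothness of the value function and optimality of extremals is classical in continuous time; see [16], [17]. Here it leads to the following criterion.

**Theorem 4.2.** *Suppose that $P$ is bounded from below and $\phi$ from above. For standard runs, the following are equivalent:*

*(a) $\hat v_0^m(x_0)\to v_0(x_0)$ for every initial state and every initial trajectory;*

*(b) $Q_0(x,\cdot)$ is concave, that is, $v_1$ is $h^{-1}$-semiconcave.*

*Both hold whenever $v_0$ is differentiable on $\mathbb R^n$.*

*Proof.* Let $f_k=\frac12|\cdot|^2-hv_k$. The Legendre transform of $f_{k+1}$ is
$$
f_{k+1}^*(x)=\max_y\{x\cdot y-f_{k+1}(y)\}=hv_k(x)+h^2P(x)+\tfrac12|x|^2. \tag{14}
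$$

We first show that if $v_k$ is differentiable, then $f_{k+1}$ is convex. This is a known fact of convex analysis, and the argument is short. Given $y$, let $x$ be a subgradient at $y$ of the finite convex function $f_{k+1}^{**}$. Then $y\in\partial f_{k+1}^*(x)$. By (14), this set is a singleton. It also contains every maximizer in (14), so $y$ is a maximizer. Thus $f_{k+1}$ has an exact affine minorant at every point, and it is convex. The case $k=0$ proves the last assertion of the theorem.

(b)⇒(a). If $f_k$ is convex, then $v_k$ is both semiconcave and semiconvex, and hence differentiable. By forward induction, $v_1,\dots,v_K$ are differentiable and every $Q_k(x,\cdot)$ is concave.

Consider an extremal. It satisfies $u_{K-1}=\nabla v_K(x_K)$. If $u_k=\nabla v_{k+1}(x_{k+1})$, then $u_k$ is a stationary point of $Q_k(x_k,\cdot)$, and hence a maximizer. For $k\ge1$, (8) and (9) then give $u_{k-1}=\nabla v_k(x_k)$. By backward induction and (1), every extremal is optimal. Now (13) gives (a).

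(a)⇒(b). By Lemma 4.1, a run started at an extremal stays there, and $\hat v_0^m(x_0)=J(x^{(0)})$. So (a) implies that every extremal is optimal.

Given $y$, take an optimal trajectory from the state $x_1=y$ at time $1$. Choose $x_0$ so that $\partial_1J=0$, which is possible by (8). The result is an extremal, and is therefore optimal. Hence $y$ maximizes $x_0\cdot y-f_1(y)$. Since $y$ was arbitrary, $f_1$ is convex. ∎

When (b) fails, the trajectories still converge under mild conditions on the data. We use the Łojasiewicz inequality [18]: near a point $\bar x$, a real analytic function satisfies $|\nabla J|\ge C|J-J(\bar x)|^\alpha$ for some $C>0$ and $\alpha\in[\frac12,1)$. Its use for monotone iterations is standard [19], [20]. The additional difficulty here is that the forward pass may jump to an older basis function, so Lemma 4.1 only controls the displacement of $x_1$.

**Theorem 4.3.** *Suppose that $P$ is bounded from below and $\phi$ from above, and consider standard runs.*

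*(i) If $P$ and $\phi$ are real analytic, then $x^{(m)}$ converges to an extremal, for every initial state and initial trajectory.*

*(ii) If $P$ and $\phi$ are $C^2$, then for almost every $x_0$ and every initial trajectory, $x^{(m)}$ converges to an extremal at a geometric rate.*

*Proof.* (i) Let $r_m=\lim_jJ(x^{(j)})-J(x^{(m)})$. If some $r_m$ vanishes, then $g_j=0$ for all $j\ge m$ by (13). Otherwise, cover the compact set of limit points by finitely many Łojasiewicz neighborhoods. This gives $g_m\ge Cr_m^\alpha$ for large $m$. By (13) and the concavity of $r\mapsto r^{1-\alpha}$,
$$
g_m\le\frac{2(r_m-r_{m+1})}{Cr_m^\alpha}\le\frac{2\,(r_m^{1-\alpha}-r_{m+1}^{1-\alpha})}{C(1-\alpha)} .
$$
In both cases $\sum_mg_m<\infty$.

Lemma 4.1 gives $|x_1^{(m+1)}-x_1^{(m)}|\le\sqrt h\,g_m$, so $x_1^{(m)}$ converges. By (8), an extremal is determined by $(x_0,x_1)$. The bounded sequence $x^{(m)}$ therefore has a single limit point.

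(ii) Solving the equations $\partial_kJ=0$ backward from $x_K$ defines a $C^1$ map $\Psi:x_K\mapsto x_0$ of $\mathbb R^n$. By Sard's theorem, almost every $x_0$ is a regular value of $\Psi$.

Consider an extremal from such an $x_0$, and a vector $z$ in the kernel of $D^2J$. This vector solves the linearized recursion with $0=z_0=D\Psi(x_K)z_K$. So $z_K=0$, and then $z=0$. All extremals from $x_0$ are thus nondegenerate, and the Łojasiewicz inequality holds at each of them with $\alpha=\frac12$.

The argument of (i) gives convergence to an extremal $\bar x$. For large $m$, (13) gives $r_{m+1}\le(1-C^2/2)r_m$. Finally, nondegeneracy gives $|x^{(m)}-\bar x|=O(g_m)=O(\sqrt{r_m})$. ∎

## V. APPLICATIONS

### A. Mean-field interactions over a short horizon

Let
$$
P(x)=\sum_iV_i(x_i)+\frac1N\sum_{i<j}W_0(x_i-x_j),
$$
where $x_i\in\mathbb R^d$ now denotes the position of particle $i$. Suppose that the Hessians of $V_i$, $W_0$ and $\phi$ are bounded independently of $N$, with $\|D^2\phi\|\le c_K$. Since $\sum_{i<j}|z_i-z_j|^2\le N|z|^2$, we have $\|D^2P\|\le\gamma$ with $\gamma$ independent of $N$.

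Fix $\lambda>c_K$, and assume that $T(\gamma+2\lambda^2)\le\lambda-c_K$. In particular $h\lambda\le\frac12$. Suppose that $v_{k+1}$ is $\lambda'$-semiconcave, with $0\le\lambda'\le\lambda$. Identity (12) for $\lambda'$ and partial maximization show that $v_k$ is semiconcave with constant
$$
h\gamma+\frac{\lambda'}{1-h\lambda'}\le\lambda'+h(\gamma+2\lambda^2).
$$
Hence every $v_k$ is $\lambda$-semiconcave. By Theorem 4.1, the rank-one variant reduces the error by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, uniformly in $N$ and $h$.

### B. The softened Coulomb system

After multiplying all rewards by $2$, the model of [1, Section V] has $T=20$, $h=0.01$, $\phi(x)=-5|x|^2$ and
$$
P(x)=0.35\,|x|^2+\sum_{i<j}\frac3{\sqrt{|x_i-x_j|^2+0.04}} .
$$
Let $N\ge2$ and $x_0=0$. The zero trajectory is an extremal. Let $e$ be a unit vector with $\sum_ie_i=0$, so that $e^\top D^2P(0)e=0.7-375N$. In the direction $z_k=\max(0,1-|kh-1|)\,e$, the second derivative of $J$ is
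$$
(375N-0.7)\,h\sum_k|z_k|^2-2\;\ge\;\frac{375N-0.7}4-2\;>\;0 .
$$
This extremal is therefore not optimal. By Theorem 4.2, $Q_0(x,\cdot)$ is not concave, so Assumption 3.1 fails for this model.

On the other hand, the data are analytic, their Hessians are bounded, and $P\ge0\ge\phi$. Theorem 4.3 thus applies for every $N$. Standard runs converge to an extremal, and they do so geometrically for almost every initial state. Our results do not decide whether the particular trajectories computed in [1] are globally optimal.
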